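\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\la}{\leftarrow}
\allowdisplaybreaks

\title{\bf Bandit Learning of Facility Locations\\ at the Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best approximation ratio that an efficient learner can attain in the metric case of the Facility location game, and we attain it with bandit feedback. On each trial the learner opens a set of sites, then pays their opening costs plus the distance from a user to the nearest of them. An adversary chooses the costs and the users. The learner knows the distances between its sites and observes only the total that it pays. For every fixed $\epsilon>0$ we give a polynomial-time algorithm whose expected loss over $T$ trials is at most $\alpha_*+\epsilon$ times that of any fixed set, plus a term logarithmic in $T$. Here $\alpha_*=1.463\ldots$ is the approximation threshold of the offline problem. No smaller ratio is possible, even with full information, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The result comes from a reduction that turns any offline algorithm with a guarantee against the standard linear program into a bandit algorithm with essentially the same ratio.
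\end{abstract}

\section{Introduction}

This paper studies the Facility location game of Pasteris, He, Vitale, Wang and Herbster \cite{PHVWH}. There are $N$ sites and $T$ trials. On each trial the learner commits to a set of sites before knowing what they cost to open or where the next user is. It then pays for every site in the set, and for connecting the user to the closest one. When all costs are revealed after each trial, the algorithm of \cite{PHVWH} has a loss within a factor $\bigO(\ln T)$ of that of the best fixed set, up to an additive term of order roughly $\sqrt T$.

That work leaves two questions. The first concerns connection costs that come from a metric. The offline problem then has constant-factor algorithms, but \cite{PHVWH} gives no way to use them online. The second, posed in its conclusion, is whether one can learn when only the total cost is revealed. This is the position of an operator who places a service on edge servers: it knows where its servers are and what it was billed, but not where the user was or what other placements would have cost.

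We answer the two questions together. In the metric case, \emph{a learner that sees one number per trial can match the best ratio achievable by an efficient algorithm that is given the whole input in advance}, to within any fixed $\epsilon$. That ratio is the root $\alpha_*=1.463\ldots$ of $\alpha=1+2e^{-\alpha}$, and our additive term grows only as $\ln T$.

The difficulty is that offline algorithms are analysed against a linear program (LP), and the bandit learner cannot observe the LP objective. It can observe the cost of an independent sample of sites, which is the idea behind the surrogate loss of \cite{PHVWH}, but that surrogate is too weak. Suppose the users alternate between two sites at distance $D$, each with opening cost $c\ll D$. The optimum pays $2c$ per trial. The surrogate with $\Upsilon$ draws averages at least $\Upsilon c+2^{-\Upsilon}D$, which is $\Omega(c\ln(D/c))$.

We instead estimate the dual variable of the unseen user. We approximate it by order statistics of the user's distances to a constant number of random sets. These order statistics are signed sums of distances to unions of the sets, so a single trial gives an unbiased estimate. The sets are chosen so that exploration costs only an $\epsilon$ fraction of the LP objective, however small that objective is.

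We also treat the case in which the metric is not given. With the full feedback of \cite{PHVWH} the ratio remains $\alpha_*+\epsilon$. If only the total opening cost and the connection cost are revealed, we obtain the ratio $2.1$, which we do not claim to be optimal.

\subsection{Related Work}

Guha and Khuller \cite{GK} showed that offline metric facility location is hard to approximate below $\alpha_*$. For many years the best upper bound was the $1.488$ of Li \cite{Li}. In 2026, Byrka et al.\ \cite{BGH} introduced an iterative LP rounding with connection factor $2$, and OpenAI \cite{OAI} lowered the factor to $1+2/e+\epsilon$ for $k$-median. Hajiaghayi, Mahdian and Mirrokni \cite{HMM} used the fact that this rounding preserves opening probabilities to reach $\alpha_*+\epsilon$ for facility location. We use these results as they stand and claim no new offline bound.

The closest online work is on $k$-median with full information. Fotakis, Piliouras and Skoulakis \cite{FPS} run online convex optimisation on the LP and round without looking at the users. Christou, Skoulakis and Cevher \cite{CSC} add moving costs with a logarithmic ratio. Hebbar, Ge, Kumar and Panigrahi \cite{HGKP} obtain an unoptimised constant ratio on a metric that is revealed gradually. We follow the same outline of learning a fractional solution and rounding it. These algorithms compute subgradients from the positions of the users, which our learner never sees. Pasteris, Rumi, Vitale and Cesa-Bianchi \cite{PRVC} do handle bandit feedback, for a maximisation version of facility location. Their guarantee on the reward implies no ratio for the loss.

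For linear losses, any approximation algorithm can be made into an online one, also under bandit feedback \cite{KKL,Garber,HHLL}. As explained in \cite{PHVWH}, this does not cover the Facility location game. Fujita, Hatano and Takimoto \cite{FHT} give a reduction for linear losses that uses the metarounding of Carr and Vempala \cite{CV}. We also use metarounding, after showing that polynomially many users can stand in for all possible ones. That step moves the fractional solution to a coarse grid. The same is done in \cite{BGH,OAI} for a given finite set of users.

Two further ingredients are standard. The expansion of order statistics into minima is classical \cite{DN}. The logarithmic barrier was used by Foster et al.\ \cite{FLLST} to exchange a factor $1+\epsilon$ for logarithmic regret in multi-armed bandits.

\subsection{Structure of the Paper}

Subsection \ref{defs} fixes notation. Section \ref{result} states the problem and the results, and Section \ref{alg} builds the algorithm. Appendix \ref{eff} gives the rounding subroutines and Appendix \ref{dev} gives the steps of the analysis. Appendix \ref{proofs} contains the proofs of the upper bounds. Appendix \ref{fail} proves the lower bound.

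\subsection{Definitions}\label{defs}

We write $[n]:=\{1,\ldots,n\}$ and $a_+:=\max\{a,0\}$. The indicator of a predicate is $\I(\cdot)$, and the indicator vector of a set $X$ is $\one_X$. Let $\X$ be the family of non-empty subsets of $[N]$. For a vector $v$ and a set $B$ let $v(B):=\sum_{i\in B}v_i$ and $v[B]:=\min_{i\in B}v_i$.

Metrics may give distance zero to distinct points. Given a metric $\rho$ on $[N]$, a \emph{$\rho$-user} is a vector $d\in[0,\infty)^N$ with
$$|d_i-d_j|\le\rho_{ij}\le d_i+d_j\qquad\text{for all } i,j\in[N].$$
These are the distance vectors of points in metric spaces that extend $\rho$. Any finite collection of $\rho$-users lies in one such space: put distinct users $d,d'$ at distance $\min_i(d_i+d'_i)$.

The fractional solutions are $\Y:=\{y\in[0,\infty)^N: y([N])\ge1\}$. When $d$ is clear we write $B_r:=\{i:d_i\le r\}$. For $y\in\Y$ define
$$V_d(y):=\int_0^\infty(1-y(B_r))_+\,dr=\min\{\mu\cdot d~:~0\le\mu\le y,~\mu([N])=1\}.$$
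This is the cost of serving the user from its nearest unit of mass. A \emph{rounding} is a randomised map from $\Y$ to $\X$.

\section{Problem Description and Result}\label{result}

Learner is given integers $N,T\ge2$, bounds $C,D>0$ and a metric $\rho$ on $[N]$. On trial $t=1,\ldots,T$:
\begin{enumerate}
\item Nature secretly picks opening costs $c^t\in[0,C]^N$ and a $\rho$-user $d^t\in[0,D]^N$.
\item Learner picks $X^t\in\X$.
\item Learner pays $\ell_t(X^t):=c^t(X^t)+d^t[X^t]$ and observes only this number.
\end{enumerate}
Nature's choices may depend on earlier trials. Every loss is at most $\Lambda:=NC+D$. The LP objective of trial $t$ is $f_t(y):=c^t\cdot y+V_{d^t}(y)$.

\begin{definition}
An \emph{LP-relative $\alpha$-approximation} is a randomised polynomial-time algorithm with the following property. Given a metric $\rho$, opening costs $c\ge0$ and finitely many $\rho$-users $d$ with weights $\lambda_d\ge0$, it returns $X\in\X$ with
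$$\E\Big(c(X)+\sum_d\lambda_d\, d[X]\Big)\le\alpha\min_{y\in\Y}\Big(c\cdot y+\sum_d\lambda_dV_d(y)\Big).$$
\end{definition}

\begin{theorem}[\cite{HMM}, building on \cite{OAI}]\label{offline}
For every fixed $\epsilon>0$ there is an LP-relative $(\alpha_*+\epsilon)$-approximation.
\end{theorem}

Our main result is the following reduction.

\begin{theorem}\label{main}
Suppose there is an LP-relative $\alpha$-approximation, where $1\le\alpha\le2$, and fix $\epsilon\in(0,1]$. Then Learner has an algorithm such that, for every $X^*\in\X$,
\begin{equation}\label{maineq}
\E\sum_{t=1}^T\ell_t(X^t)\le(\alpha+\epsilon)\,\E\sum_{t=1}^T\ell_t(X^*)+A_\epsilon N^5\Lambda\ln T,
\end{equation}
where $A_\epsilon=2^{\bigO(\epsilon^{-4}\ln(2/\epsilon))}$. Its expected time per trial is polynomial in $N$, $\ln T$ and the encoding length of the input. In particular, \eqref{maineq} can be achieved with ratio $\alpha_*+\epsilon$.
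\end{theorem}

Theorem \ref{hard} shows that the ratio $\alpha_*$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for a Learner with full information and an additive term as large as $\mathrm{poly}(N)(C+D)T^{0.99}$. The constant $A_\epsilon$ is very large, and the degree of the polynomial running time depends on $\epsilon$. We have not tried to optimise either.

The small additive term leaves room for migration costs, another question raised in \cite{PHVWH}.

\begin{corollary}\label{migr}
Suppose Nature fixes its sequence in advance, and Learner pays up to $Q$ more whenever it changes its set. Then the ratio $\alpha_*+\epsilon$ can be achieved with additive term $\bigO\big((A_\epsilon N^5\Lambda\ln T+Q)\sqrt T\big)$.
\end{corollary}

In the next theorem Learner is promised only that some metric $\rho$ exists. Part (a) is the protocol of \cite{PHVWH}. Part (b) is the second of the two bandit protocols suggested there.

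\begin{theorem}\label{unknown}
Suppose $\rho$ is not given to Learner. The following can be achieved in expected polynomial time per trial.
\begin{enumerate}
\item[(a)] If $d^t$ is also revealed after each trial, the bound \eqref{maineq} with ratio $\alpha_*+\epsilon$.
\item[(b)] If only $c^t(X^t)$ and $d^t[X^t]$ are revealed, the ratio $2.1$ with additive term $\bigO\big(N^5\Lambda T^{2/3}\ln^2(NT)\big)$.
\end{enumerate}
\end{theorem}

\section{The Algorithm}\label{alg}

The algorithm maintains a fractional solution. On most trials it plays a rounding of that solution. On the others it plays a ``probe'', whose cost gives an estimate of one coordinate of a gradient. We describe these components in turn and then assemble them. Throughout, $\delta\in(0,1/40]$ is an accuracy parameter.

\subsection{Two Roundings}

The first rounding is Algorithm 1 of \cite{BGH}, applied after capping every coordinate at $1$.

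\begin{theorem}[{\cite[Section 3]{BGH}}]\label{basic}
There is a polynomial-time rounding $\Z$, depending only on $\rho$, such that for all $y\in\Y$, all sites $i$ and all $\rho$-users $d$,
$$\Prb(i\in\Z(y))=\min\{1,y_i\}\qquad\text{and}\qquad\E\,d[\Z(y)]\le2V_d(y).$$
\end{theorem}

The second claim is their Theorem 3.3 with Lemma 3.5. They state the first for the total number of sites, and their calculation applies to each site. Indeed, when the total mass is $Y$, an iteration raises $y_i$ to $1$ with probability $y_i/Y$ and erases it with probability $(1-y_i)/Y$, so $y_i$ is a martingale.

The second rounding, $\R$, determines our ratio $\beta$. It opens each site $i$ with probability at most $\beta y_i$ and has $\E\,d[\R(y)]\le\beta V_d(y)$ for every $\rho$-user. Theorem \ref{obliv} constructs it, with $\beta=\alpha+\delta$, from any LP-relative $\alpha$-approximation.

\subsection{Probes}

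The function $V_d$ has a subgradient at $z$ with coordinates $-\int\I(z(B_r)<1)\,\I(i\in B_r)\,dr$. Playing a set $W$ incurs the connection cost $\int\I(W\cap B_r=\emptyset)\,dr$. We therefore approximate the function $B\mapsto\I(z(B)<1)$ by a signed average of functions $B\mapsto\I(W\cap B=\emptyset)$, using only sets $W$ that are cheap to play. Let
$$m:=\lceil\delta^{-1}\ln(1/\delta)\rceil,\qquad M:=\lceil36m/\delta^3\rceil,\qquad n:=m+M,\qquad\tau:=e^{-1-\delta/2}.$$
Given $z\in\Y$, draw independent sets $W_1,\ldots,W_n$. The first $m$ are distributed as $\Z(z)$. Each of the last $M$ contains each site $i$ independently with probability $1-e^{-z_i}$.

Let $\varphi:\{0,1\}^n\to\{0,1\}$ equal $1$ exactly when at least one of its first $m$ bits, and at least $\tau M$ of its last $M$ bits, are $1$. Define
$$p_z(B):=\E\,\varphi\big(\I(W_1\cap B=\emptyset),\ldots,\I(W_n\cap B=\emptyset)\big).$$
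The last $M$ sets make $p_z(B)$ drop sharply as $z(B)$ passes $1$. On their own they leave a small tail, which could be integrated over an arbitrarily long range of radii. The first $m$ sets cut off that tail and keep the probes cheap.

Write $\varphi$ as a multilinear polynomial $\sum_{A\subseteq[n]}a_A\prod_{s\in A}b_s$, and let $S:=\sum_A|a_A|$. A \emph{probe from $z$} is the pair $(W,\sigma)$ obtained by drawing $A$ with probability $|a_A|/S$, independently of the sets, and putting
$$W:=\bigcup_{s\in A}W_s,\qquad\sigma:=\operatorname{sign}(a_A).$$

\subsection{Sites that are Almost Always Open}\label{heavy}

A site of mass close to $1$ lies in nearly every probe, so probes say little about its opening cost. To learn that cost we must sometimes close the site and open substitutes for it. Given $x\in\Y\cap(0,1)^N$, define
$$H:=\{i:x_i>1/2\},\qquad w_i:=\min\{x_i,1-x_i\},\qquad y_i:=\begin{cases}x_i&i\in H,\\(1+\delta)x_i&i\notin H.\end{cases}$$
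A \emph{context} is an element $h$ of $H\cup\{0\}$. It names the site to be closed, with $0$ meaning none. Put $w_0:=1$ and define
$$z^h_i:=\begin{cases}0&i=h,\\1&i\in H\setminus\{h\},\\y_i/w_h&i\notin H.\end{cases}$$
Probes from $z^h$ can be more expensive by a factor $1/w_h$, so we will use them with probability at most proportional to $w_h$. A pair $(i,h)$ is \emph{live} if $h$ is a context and $z^h_i<1$. We write $J_{i,h}:=\{i,h\}\setminus\{0\}$.

\subsection{The Main Algorithm}

Algorithm \ref{alg1} runs mirror descent on the domain $\K$ with the barrier $\Phi$, where
$$\K:=\Y\cap\left[\tfrac1{2T},1-\tfrac1{2T}\right]^N,\qquad\Phi(x):=-\sum_{i\in[N]}\big(\ln x_i+\ln(1-x_i)\big).$$
Its Bregman divergence is $\mathcal D(v,x):=\Phi(v)-\Phi(x)-\nabla\Phi(x)\cdot(v-x)$. On each trial Learner calls $\mathbf{play}$ and passes the observed loss to $\mathbf{update}$.

\begin{algorithm}[ht]\caption{Bandit facility location}\label{alg1}
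\begin{algorithmic}
\STATE $\mathbf{initialise}$:
\STATE \quad$\bullet$ $\gamma\la\delta/(2n+1)$,\quad $K\la4N(N+1)S/\gamma$,\quad $\eta\la\delta/(K^2\Lambda)$
\STATE \quad$\bullet$ $x\la(1/2,\ldots,1/2)$
\STATE
\STATE $\mathbf{play}$:
\STATE \quad$\bullet$ Compute $H,w,y$ and the vectors $z^h$ from $x$
\STATE \quad$\bullet$ Draw $(i,h)$ uniformly from $[N]\times\{0,1,\ldots,N\}$
\STATE \quad$\bullet$ If $(i,h)$ is live then, with probability $\gamma w_i$:
\STATE \qquad\quad$\bullet$ Draw a probe $(W,\sigma)$ from $z^h$ and a uniformly random subset $U$ of $J_{i,h}$
\STATE \qquad\quad$\bullet$ $\chi\la-\sigma(-1)^{|U|}\,2^{|J_{i,h}|}N(N+1)S/(\gamma w_i)$
\STATE \qquad\quad$\bullet$ \textbf{return} $W\cup U$
\STATE \quad$\bullet$ In all other cases set $\chi\la0$ and \textbf{return} $\R(y)$
\STATE
\STATE $\mathbf{update}(l)$:
\STATE \quad$\bullet$ $\hat g\la\chi\, l\,\one_{\{i\}}$
\STATE \quad$\bullet$ $x\la\operatorname{argmin}_{v\in\K}\big(\eta\,\hat g\cdot v+\mathcal D(v,x)\big)$
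\end{algorithmic}
\end{algorithm}

\subsection{Algorithms for when the Metric is Unknown}\label{unk}

The metric enters Algorithm \ref{alg1} only through $\Z$ and $\R$. When it is unknown, we build the roundings of trial $t$ from an estimate $\rho^t$. This is the shortest-path metric of a complete graph on $[N]$, whose edge lengths are as follows.

For Theorem \ref{unknown}(a), the edge $ij$ has length $\min\{2D,\min_{s<t}(d^s_i+d^s_j)\}$.

For Theorem \ref{unknown}(b), each trial is independently made a \emph{survey} with probability $T^{-1/3}$. On a survey we pause Algorithm \ref{alg1}, draw $(i,j)$ uniformly from $[N]^2$ and play $\{i,j\}$. Let $\mathcal G$ be the set of radii $1.01^{-k}D$, for integers $k\ge0$, that are at least $D/T$. For $r\in\mathcal G$, let $\hat n_{ij}(r)$ be $N^2T^{1/3}$ times the number of earlier surveys of $(i,j)$ with connection cost at most $r$. The edge $ij$, for $i<j$, has length $2r$ for the least $r\in\mathcal G$ such that
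$$\hat n_{ii}(r)+\hat n_{jj}(r)-\hat n_{ij}(r)>\Theta,$$
and length $2D$ if there is none. Here $\Theta$ is a sufficiently large constant times $N^2T^{2/3}\ln(NT)$.

\section{Conclusions and Open Problems}

For efficient algorithms, metric facility location has the same approximation threshold offline, online and under bandit feedback. The following questions remain open.
\begin{itemize}
\item Is $\alpha_*$ attainable with bandit feedback when the metric is unknown? We obtain only $2.1$, and only when the two parts of the cost are revealed separately.
\item Can the additive term be made polynomial in $1/\epsilon$?
\item Is there a similar reduction when at most $k$ sites may be opened on every trial? Our probes exceed such a budget.
\end{itemize}

\appendix

\section{Efficient Computation}\label{eff}

\subsection{Rounding for All Users at Once}

\begin{theorem}\label{obliv}
Suppose there is an LP-relative $\alpha$-approximation, and fix $\beta>\alpha$. Then there is a rounding $\R$, depending only on $\rho$ and running in expected polynomial time, such that $\Prb(i\in\R(y))\le\beta y_i$ and $\E\,d[\R(y)]\le\beta V_d(y)$ for all $y\in\Y$, all sites $i$ and all $\rho$-users $d$.
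\end{theorem}

The next statement is a randomised form of greedy augmentation \cite{GK,MYZ}.

\begin{theorem}\label{augment}
Let $y\in\Y$, let $s\ge0$ and let $Z$ be a random non-empty set. Let $P$ contain each site $i$ with probability $1-e^{-sy_i}$, independently of everything else. Then for every $d\ge0$,
$$\E\,d[Z\cup P]\le e^{-s}\,\E\,d[Z]+(1-e^{-s})V_d(y).$$
\end{theorem}

Thus opening and connection factors $(1,b)$ against the LP become $(1+s,\,1+(b-1)e^{-s})$. For $b=1+2/e$ these balance at $\alpha_*$, the constant of Theorem \ref{offline}. For $\Z$ they balance below $1.568$. So a reader who wishes to rely only on \cite{BGH} obtains Theorem \ref{main} with ratio $1.568$.

\subsection{Precision}

We present Algorithm \ref{alg1} in exact arithmetic. Its update is a separable convex problem over a box with one further linear constraint, so bisection on a Lagrange multiplier solves it. Suppose we compute iterates in $\K$, and sampling probabilities, only to accuracy $\zeta$. Since $w_i\ge1/(2T)$ on $\K$, each per-trial inequality in Appendix \ref{dev} and its proofs then changes by at most $\mathrm{poly}(K,T)\Lambda\zeta$, in units of loss. Hence $\bigO(\ln(KT))$ bits of accuracy keep the total change below $\Lambda$.

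\section{The Development of the Strategy}\label{dev}

We analyse Algorithm \ref{alg1} in a form that also covers estimated metrics. Fix $\beta\in[1,2.5]$. The roundings may change from trial to trial as a function of the past, provided that they always satisfy
$$\Prb(i\in\Z(y))=\min\{1,y_i\}\qquad\text{and}\qquad\Prb(i\in\R(y))\le\beta y_i.$$
Nature may choose any $d^t\in[0,D]^N$.

\begin{definition}
The \emph{defect} $\omega_t$ of trial $t$ is the least $\omega\ge0$ such that, for all $y\in\Y$,
$$\E\,d^t[\Z(y)]\le5V_{d^t}(y)+\omega\qquad\text{and}\qquad\E\,d^t[\R(y)]\le\beta V_{d^t}(y)+\omega.$$
\end{definition}

The defect is at most $D$, and it is zero in the setting of Theorem \ref{main}. In the next four theorems we fix a trial, condition on the past and on $(c,d)$, and drop the index $t$.

\subsection{The Probes}

Let $q_z(B)$ be the probability that at least one of $W_1,\ldots,W_m$ is disjoint from $B$.

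\begin{theorem}\label{probe}
Let $z\in\Y$, let $B\subseteq[N]$ and let $(W,\sigma)$ be a probe from $z$. Then:
\begin{enumerate}
\item[(i)] $1\le S\le3^n$ and $p_z(B)=S\,\E\big(\sigma\,\I(W\cap B=\emptyset)\big)$.
\item[(ii)] $W$ is non-empty and $\E\,\ell(W)\le nf(z)+\omega$.
\item[(iii)] If $z_i\ge1$ for some $i\in B$ then $p_z(B)=0$. If $z(B)\le1-\delta$ then $p_z(B)\ge1-2\delta$.
\item[(iv)] $\displaystyle p_z(B)\Big(1-\frac{z(B)}{1+\delta}\Big)\ge(1-3\delta)(1-z(B))_+-\frac\delta m\,q_z(B)$.
\end{enumerate}
\end{theorem}

\subsection{The Linear Loss}

With the notation of Subsection \ref{heavy}, define
\begin{align}
p(B)&:=p_{z^0}(B)+\sum_{h\in H\cap B}p_{z^h}(B),\label{pdef}\\
g_i&:=p(\{i\})\,c_i-\int_0^Dp(B_r)\,\I(i\in B_r)\,dr.\label{gdef}
\end{align}
The vector $g$ takes the place of a subgradient of $f$.

\begin{theorem}\label{linear}
We have $|g_i|\le\Lambda$ for all $i$. For every $X^*\in\X$,
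$$(1-13\delta)f(y)\le g\cdot(x-\one_{X^*})+\ell(X^*)+2\delta\omega.$$
\end{theorem}

\begin{theorem}\label{unbiased}
Let $X$ be the set played. Then $\E\,\hat g=g$, and $w_i|\hat g_i|\le K\ell(X)$ for all $i$.
\end{theorem}

\begin{theorem}\label{cheap}
The set played satisfies $\E\,\ell(X)\le(\beta+\delta)f(y)+2\omega$.
\end{theorem}

\subsection{The Cumulative Loss}

\begin{theorem}\label{master}
For every $X^*\in\X$, Algorithm \ref{alg1} satisfies
$$\E\sum_t\ell_t(X^t)\le\frac{\beta+\delta}{1-16\delta}\,\E\sum_t\ell_t(X^*)+5\Big(\frac{N\ln T}{\eta}+N\Lambda\Big)+3\,\E\sum_t\omega_t.$$
\end{theorem}

\section{Proofs}\label{proofs}

We prove the theorems of Appendices \ref{eff} and \ref{dev}, and then the results of Section \ref{result}.

\subsection{Proof of Theorem \ref{obliv}}

Fix a small rational $\xi\in(0,1/4]$ and let $k:=\lceil2/\xi^4\rceil$. A \emph{grid vector} is an element of $\Y$ whose coordinates are multiples of $1/k$.

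\begin{lemma}\label{grid}
Given $y\in\Y$, we can sample in polynomial time a grid vector $z$ such that $\E z_i\le(1+4\xi)y_i$ for all $i$, and $\E V_d(z)\le(1+2\xi)V_d(y)$ for all $\rho$-users $d$.
\end{lemma}

\begin{proof}
Independently for each $i$, round $(1+3\xi)y_i$ to an adjacent multiple $\tilde y_i$ of $1/k$, preserving its mean. For any set $B$, the sum $\tilde y(B)$ has mean $v:=(1+3\xi)y(B)$ and variance at most $v/k$.

If $y(B)\ge1-\xi$ then $v\ge1+\xi$, and Chebyshev's inequality gives
\begin{equation}\label{g1}
\Prb(\tilde y(B)<1)\le\frac{v}{k(v-1)^2}\le\frac{1+\xi}{k\xi^2}\le\xi^2.
\end{equation}
If $y(B)\le1$ then $v\le2$, so
\begin{equation}\label{g2}
\E(1-\tilde y(B))_+\le(1-v)_++\sqrt{2/k}\le(1-y(B))_++\xi^2.
\end{equation}

Let $R_i$ be the least radius for which the closed $\rho$-ball around site $i$ has $y$-mass at least $1-\xi$. Call $i$ \emph{deprived} if that ball has $\tilde y$-mass below $1$. Draw $Z$ as $\Z(y)$, independently of $\tilde y$. Form $z$ from $\tilde y$ by adding $1$ at every deprived site of $Z$. Every $i\in Z$ now has a unit of $z$-mass within distance $R_i$, so $z$ is a grid vector. By \eqref{g1}, $\E z_i\le(1+3\xi+\xi^2)y_i$.

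Fix a $\rho$-user $d$, and let $R$ be the least radius with $y(B_R)\ge1-\xi$. Then $\xi R\le V_d(y)$. Since $\rho_{ij}\le d_i+R$ for all $j\in B_R$, we have $R_i\le d_i+R$. Taking the site of $Z$ nearest to the user, we find a unit of $z$-mass within distance $R+2d[Z]$ of the user. Hence
$$V_d(z)\le\int_0^R(1-\tilde y(B_r))_+\,dr+2d[Z]\,\I(\tilde y(B_R)<1).$$
By \eqref{g1}, \eqref{g2}, independence and Theorem \ref{basic}, the expectation of the right side is at most $V_d(y)+\xi^2R+4\xi^2V_d(y)\le(1+2\xi)V_d(y)$.
\end{proof}

\begin{lemma}\label{extend}
Let $I\in\X$, and let $b\in[0,\infty)^I$ satisfy $b_i+b_j\ge\rho_{ij}$ for all $i,j\in I$. Then $d^b_j:=\min_{i\in I}(b_i+\rho_{ij})$ defines a $\rho$-user.
\end{lemma}

\begin{proof}
A minimum of $1$-Lipschitz functions is $1$-Lipschitz. If the minima for $j$ and $j'$ are attained at $i$ and $i'$, then $d^b_j+d^b_{j'}\ge\rho_{ji}+\rho_{ii'}+\rho_{i'j'}\ge\rho_{jj'}$.
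\end{proof}

For each $I\in\X$ with $|I|\le k$, let $\Delta_I$ be its diameter. Consider the vectors $b\in[0,3\Delta_I]^I$ that satisfy the hypothesis of Lemma \ref{extend} and whose coordinates are multiples of $\xi\Delta_I/(2k)$. When $\Delta_I=0$ this means $b=0$. We call the resulting vectors $d^b$ the \emph{test users}. For fixed $\xi$ there are $\bigO(N^k)$ of them.

\begin{lemma}\label{test}
For every grid vector $z$ and $\rho$-user $d$ there are a test user $d'$ and a number $s\ge0$ such that $d_j\le s+d'_j$ for all $j$, and $s+V_{d'}(z)\le(1+\xi)V_d(z)$.
\end{lemma}

\begin{proof}
Filling one unit greedily from the nearest sites gives $V_d(z)=\mu\cdot d$, where $0\le\mu\le z$, $\mu([N])=1$ and every $\mu_i$ is a multiple of $1/k$. Let $I$ be the support of $\mu$, so $|I|\le k$, and let $\Delta:=\Delta_I$. Some $i\in I$ has $d_i\ge\Delta/2$, so $V_d(z)\ge\Delta/(2k)$.

Put $s:=(d[I]-\Delta)_+$. For $i\in I$ we have $0\le d_i-s\le2\Delta$. We also have $(d_i-s)+(d_j-s)\ge\rho_{ij}$ for $i,j\in I$: either $s=0$, or both terms are at least $\Delta$. Round each $d_i-s$ up to a multiple $b_i$ of $\xi\Delta/(2k)$, and let $d':=d^b$. This is a test user. For all $i\in I$ and all $j$ we have $d_j\le d_i+\rho_{ij}\le s+b_i+\rho_{ij}$, which is the first claim. The second follows from
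$$V_{d'}(z)\le\sum_{i\in I}\mu_ib_i\le V_d(z)-s+\frac{\xi\Delta}{2k}.\qedhere$$
\end{proof}

The last lemma is metarounding \cite{CV}, carried out with Hedge \cite{FS}.

\begin{lemma}\label{meta}
Let $\beta':=(\alpha+\xi)/(1-\xi)+\xi$. Given a grid vector $z$, we can sample $X\in\X$ in expected polynomial time such that $\Prb(i\in X)\le\beta'z_i$ for all $i$, and $\E\,d'[X]\le\beta'V_{d'}(z)$ for all test users $d'$.
\end{lemma}

\begin{proof}
A \emph{criterion} is either a function $X\mapsto\I(i\in X)$, with target $z_i$, or a function $X\mapsto d'[X]$, with target $V_{d'}(z)$. Let $\psi_1,\ldots,\psi_L$ be the criteria with positive targets, each divided by its target. Let $\psi_0$ be the sum of the other criteria, each scaled so that its positive values exceed $\alpha+\xi$.

For any probability vector $\lambda$ on $[L]$, the function $\psi_0+\sum_j\lambda_j\psi_j$ is the cost of an offline instance whose LP objective at $z$ equals $1$. Run the offline algorithm until it returns a set of cost at most $\alpha+\xi$. By Markov's inequality each run succeeds with probability at least $\xi/(\alpha+\xi)$.

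Given a probability vector $\pi$, do this with $\lambda_j:=(1-\xi)\pi_j+\xi/L$. The resulting set satisfies
$$\psi_0(X)=0,\qquad\sum_j\pi_j\psi_j(X)\le\frac{\alpha+\xi}{1-\xi},\qquad\max_j\psi_j(X)\le G:=\frac{(\alpha+\xi)L}{\xi}.$$
Let Hedge choose $\pi$, with gains $\psi_j(X)\in[0,G]$. After $\bigO(G^2\xi^{-2}\ln(2L))$ rounds its average regret is at most $\xi$. Every $\psi_j$ then has average at most $\beta'$ over the sets produced. Output one of these sets uniformly at random.
\end{proof}

Let $\R$ apply Lemma \ref{grid} and then Lemma \ref{meta}. Then $\Prb(i\in\R(y))\le\beta'(1+4\xi)y_i$. Conditionally on $z$, Lemma \ref{test} and $\beta'\ge1$ give
$$\E\,d[X]\le s+\beta'V_{d'}(z)\le\beta'(1+\xi)V_d(z).$$
So $\E\,d[\R(y)]\le\beta'(1+\xi)(1+2\xi)V_d(y)$. Both factors tend to $\alpha$ as $\xi\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{augment}}

The set $Z\cup P$ misses $B_r$ with probability $\Prb(Z\cap B_r=\emptyset)\,e^{-sy(B_r)}$. By convexity, $e^{-su}\le e^{-s}+(1-e^{-s})(1-u)_+$ for all $u\ge0$. So this probability is at most
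$$e^{-s}\,\Prb(Z\cap B_r=\emptyset)+(1-e^{-s})(1-y(B_r))_+.$$
Integrate over $r$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{probe}}

By M\"obius inversion, $a_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\varphi(\one_{A'})$. Hence $S\le\sum_A2^{|A|}=3^n$, and $S\ge\sum_Aa_A=\varphi(1,\ldots,1)=1$. A union misses $B$ exactly when all its parts do, so
$$p_z(B)=\sum_Aa_A\,\Prb\Big(B\cap\bigcup_{s\in A}W_s=\emptyset\Big).$$
This proves (i).

The same formula gives $a_A=0$ whenever $A\cap[m]=\emptyset$. So, given $A$, the set $W$ contains a sample of $\Z(z)$. It is therefore non-empty, and $\E\,d[W]\le5V_d(z)+\omega$. Each $W_s$ contains site $i$ with probability at most $z_i$, so $\E\,c(W)\le n\,c\cdot z$. Since $n\ge5$, this proves (ii).

Write $u:=z(B)$. Each of the last $M$ sets misses $B$ with probability $e^{-u}$. By independence,
$$p_z(B)=q_z(B)\,\pi(u),\qquad\text{where}\quad\pi(u):=\Prb\big(\mathrm{Bin}(M,e^{-u})\ge\tau M\big).$$
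Both $e^{-1}-\tau$ and $\tau-e^{-1-\delta}$ are at least $\delta/6$. The binomial variable divided by $M$ has variance at most $e^{-u}/M$. Chebyshev's inequality and the choice of $M$ give
\begin{equation}\label{cheb}
\pi(u)\ge1-\delta\quad(u\le1),\qquad\qquad u\,\pi(u)\le\frac{36ue^{-u}}{M\delta^2}\le\frac\delta m\quad(u\ge1+\delta).
\end{equation}
Suppose $u\le1$ and put $v:=1-u$. Each of the first $m$ sets meets $B$ with probability at most $u$. The function $1-e^{-mv}$ is concave and increasing, and it is at least $1-\delta$ at $v=\delta$. Therefore
\begin{equation}\label{qlow}
q_z(B)\ge1-u^m\ge1-e^{-mv}\ge(1-\delta)\min\{1,v/\delta\}.
\end{equation}
If $u\le1-\delta$, then \eqref{cheb} and \eqref{qlow} give $p_z(B)\ge(1-\delta)^2$. If $B$ contains a site with $z_i\ge1$, that site lies in every sample of $\Z(z)$, so $q_z(B)=0$. This proves (iii).

For (iv) there are three cases.
\begin{itemize}
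\item If $u\ge1+\delta$, the left side is at least $-u\,\pi(u)\,q_z(B)$, and \eqref{cheb} applies.
\item If $1\le u<1+\delta$, the left side is non-negative and the right side is not positive.
\item If $u<1$, then $1-u/(1+\delta)=(v+\delta)/(1+\delta)\ge(1-\delta)\max\{v,\delta\}$. By \eqref{cheb} and \eqref{qlow}, the left side is at least $(1-\delta)^3v\ge(1-3\delta)v$. \hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Theorem \ref{linear}}

Say that $B$ has \emph{type} $0$ if $B\cap H=\emptyset$, and type $h$ if $B\cap H=\{h\}$. A set with two or more sites of $H$ has no type.

\begin{lemma}\label{context}
For every context $h$ we have $z^h\in\Y$, $w_hV_d(z^h)\le V_d(y)$ and $w_hf(z^h)\le2f(y)$. If $B$ has type $h$, then
$$1-y(B)=w_h\big(1-z^h(B)\big)\qquad\text{and}\qquad1-x(B)=w_h\Big(1-\frac{z^h(B)}{1+\delta}\Big).$$
\end{lemma}

\begin{proof}
If $B$ misses $H\setminus\{h\}$ then $w_hz^h(B)=y(B\setminus H)=(1+\delta)x(B\setminus H)$. If $B$ has type $h$ then also $w_h=1-x(B\cap H)=1-y(B\cap H)$. These give the two identities.

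Next, $w_h(1-z^h(B))_+\le(1-y(B))_+$ for every $B$. Indeed, if $B$ meets $H\setminus\{h\}$ then the left side is zero, and otherwise $w_h\le1-y(B\cap H)$. Taking $B=[N]$ shows that $z^h\in\Y$. Integrating over the sets $B_r$ gives $w_hV_d(z^h)\le V_d(y)$. Finally, $w_hz^h_i\le2y_i$ for every $i$, because $y_i>1/2$ on $H$.
\end{proof}

By Theorem \ref{probe}(iii), $p_{z^h}(B)=0$ whenever $B$ meets $H\setminus\{h\}$. Hence $p(B)=p_{z^h}(B)$ if $B$ has type $h$, and $p(B)=0$ if $B$ has no type. In particular $0\le p(B)\le1$, so $|g_i|\le\max\{C,D\}\le\Lambda$.

We first treat the opening costs. If $i\in H$ then $z^i_i=0$. If $i\notin H$ then $z^0_i\le(1+\delta)/2\le1-\delta$. In both cases Theorem \ref{probe}(iii) gives $p(\{i\})\ge1-2\delta$. So the opening costs contribute the following to $g\cdot(x-\one_{X^*})+\ell(X^*)$:
\begin{equation}\label{open}
\sum_ip(\{i\})\,c_i\big(x_i-\I(i\in X^*)\big)+c(X^*)\ge(1-2\delta)\,c\cdot x\ge(1-3\delta)\,c\cdot y.
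\end{equation}
Since $0\le p\le1$, the connection costs contribute
\begin{equation}\label{conn}
\int_0^D\Big(p(B_r)\big(|X^*\cap B_r|-x(B_r)\big)+\I(X^*\cap B_r=\emptyset)\Big)dr\ge\int_0^Dp(B_r)\big(1-x(B_r)\big)\,dr.
\end{equation}
If $B$ has type $h$, then Lemma \ref{context} and Theorem \ref{probe}(iv) give
$$p(B)(1-x(B))\ge(1-3\delta)(1-y(B))_+-\frac\delta m\,w_h\,q_{z^h}(B).$$
If $B$ has no type, then $p(B)$ and $(1-y(B))_+$ are both zero. For each context $h$, a union bound and Lemma \ref{context} give
$$\frac{w_h}{m}\int_0^Dq_{z^h}(B_r)\,dr\le w_h\,\E\,d[\Z(z^h)]\le5V_d(y)+\omega.$$
The sets $B_r$ are nested, so at most two types occur among them. The right side of \eqref{conn} is therefore at least $(1-3\delta)V_d(y)-2\delta(5V_d(y)+\omega)$. Adding \eqref{open} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{unbiased}}

For $B\subseteq[N]$ define the signed weight
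$$\nu(B):=\int_0^D\I(B_r=B)\,dr-\sum_ic_i\,\I(B=\{i\}).$$
Then $\ell(X)=c([N])+\sum_B\nu(B)\,\I(X\cap B=\emptyset)$ for every $X\in\X$. By \eqref{pdef} and \eqref{gdef},
\begin{equation}\label{gsum}
g_i=-\sum_{B\ni i}\nu(B)\,p(B)=-\sum_{h\in H\cup\{0\}}~\sum_{B\supseteq J_{i,h}}\nu(B)\,p_{z^h}(B).
\end{equation}
By Theorem \ref{probe}(iii), the inner sum vanishes unless $(i,h)$ is live.

For any sets $W$, $J$ and $B$,
$$\sum_{U\subseteq J}(-1)^{|U|}\,\I\big((W\cup U)\cap B=\emptyset\big)=\I(W\cap B=\emptyset)\,\I(J\subseteq B).$$
When $J\ne\emptyset$, the constant $c([N])$ cancels in such an alternating sum. So for a probe from $z^h$, Theorem \ref{probe}(i) gives
\begin{equation}\label{diff}
S\,\E\Big(\sigma\sum_{U\subseteq J_{i,h}}(-1)^{|U|}\ell(W\cup U)\Big)=\sum_{B\supseteq J_{i,h}}\nu(B)\,p_{z^h}(B).
\end{equation}
The algorithm probes with a given live pair $(i,h)$ and a given subset $U$ with probability $\gamma w_i2^{-|J_{i,h}|}/(N(N+1))$. The product of this probability and $\chi$ is $-S\sigma(-1)^{|U|}$. Summing over $U$ and $h$, and comparing \eqref{diff} with \eqref{gsum}, gives $\E\,\hat g_i=g_i$. The second claim holds because $w_i|\chi|\le K$. \hfill$\blacksquare$

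\subsection{Proof of Theorem \ref{cheap}}

The set $\R(y)$ has expected loss at most $\beta f(y)+\omega$.

Let $(i,h)$ be live. Either $i=h$, or $i\notin H$ and $w_i\le y_i<w_h$. In both cases $w_i\le w_h$. Moreover $w_i\le y_i$, and $w_i\le1/2<y_h$ when $h\ne0$. Hence $w_i\,c(J_{i,h})\le c\cdot y$. Given that $(i,h)$ is drawn, Theorem \ref{probe}(ii) and Lemma \ref{context} show that probing contributes at most
$$\gamma w_i\big(nf(z^h)+\omega+c(J_{i,h})\big)\le\gamma(2n+1)f(y)+\omega=\delta f(y)+\omega$$
to the expected loss. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{master}}

Superscripts denote values on trial $t$. Let $u_i:=1-1/(2T)$ for $i\in X^*$ and $u_i:=1/(2T)$ otherwise. Since $N\ge2$, both $u$ and $x^1$ lie in $\K$.

\begin{lemma}\label{omd}
On every run, $\sum_t\hat g^t\cdot(x^t-u)\le(N\ln T)/\eta+\delta\sum_t\ell_t(X^t)$.
\end{lemma}

\begin{proof}
The optimality condition for $x^{t+1}$ gives the usual mirror descent inequality
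$$\eta\,\hat g^t\cdot(x^t-u)\le\mathcal D(u,x^t)-\mathcal D(u,x^{t+1})+\Big(\eta\,\hat g^t\cdot(x^t-x^{t+1})-\mathcal D(x^{t+1},x^t)\Big).$$
The vector $\hat g^t$ is supported on one coordinate $i$. One of $x_i$ and $1-x_i$ equals $w^t_i$ on trial $t$. Suppose the update multiplies that quantity by $1+s$. Its logarithm contributes $s-\ln(1+s)$ to $\mathcal D(x^{t+1},x^t)$, and all other contributions are non-negative.

Also $\eta\,\hat g^t\cdot(x^t-x^{t+1})=as$, where $|a|=\eta w^t_i|\hat g^t_i|$. By Theorem \ref{unbiased}, $|a|\le\eta K\ell_t(X^t)\le1/2$. So the bracket is at most
$$\sup_{s>-1}\big(as-s+\ln(1+s)\big)=-a-\ln(1-a)\le a^2\le\eta^2K^2\Lambda\,\ell_t(X^t)=\eta\delta\,\ell_t(X^t).$$
Now sum over $t$. Since $\nabla\Phi(x^1)=0$, we have $\mathcal D(u,x^1)=\Phi(u)-\Phi(x^1)\le N\ln T$.
\end{proof}

Write
$$L:=\E\sum_t\ell_t(X^t),\quad L^*:=\E\sum_t\ell_t(X^*),\quad F:=\E\sum_tf_t(y^t),\quad\Omega:=\E\sum_t\omega_t,$$
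and let $\Gamma:=(N\ln T)/\eta+N\Lambda$. Take expectations in Lemma \ref{omd}, using Theorem \ref{unbiased}. Since $g^t\cdot(u-\one_{X^*})\le N\Lambda/T$, we get
$$\E\sum_tg^t\cdot(x^t-\one_{X^*})\le\Gamma+\delta L.$$
Theorems \ref{linear} and \ref{cheap} now give
$$(1-13\delta)F\le L^*+\Gamma+\delta L+2\delta\Omega\qquad\text{and}\qquad L\le(\beta+\delta)F+2\Omega.$$
As $\beta+\delta\le3$, it follows that $(1-16\delta)F\le L^*+\Gamma+4\delta\Omega$. Substitute this into the bound on $L$, and use $(\beta+\delta)/(1-16\delta)\le5$ and $20\delta\le1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

Take $\delta:=\epsilon/60$ and $\beta:=\alpha+\delta$, with the roundings of Theorems \ref{basic} and \ref{obliv}. Every defect is zero. The ratio in Theorem \ref{master} is at most $(\alpha+2\delta)(1+27\delta)\le\alpha+\epsilon$. The additive term is
$$\bigO(NK^2\Lambda\,\delta^{-1}\ln T)=2^{\bigO(n)}N^5\Lambda\ln T,$$
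and $n=\bigO(\delta^{-4}\ln(1/\delta))$. A trial needs one update and either one call to $\R$ or at most $n$ samples. For the last claim, apply the result with accuracy $\epsilon/2$ to the $(\alpha_*+\epsilon/2)$-approximation of Theorem \ref{offline}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{migr}}

Split the trials into blocks of length $b:=\lceil\sqrt T\rceil$. Run Algorithm \ref{alg1} with one step per full block. Hold its set throughout the block, and give it the loss of one uniformly random trial of the block. For Learner and for $X^*$, the expected loss of a block is $b$ times that of the sampled trial. So we may multiply \eqref{maineq} by $b$. The leftover trials cost at most $b\Lambda$, and the set changes at most $T/b$ times. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{unknown}}

We use the estimates $\rho^t$ of Subsection \ref{unk} and bound the defects with the following lemma.

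\begin{lemma}\label{distort}
Let $\rho'$ be a metric, $\kappa\ge1$ and $\theta\ge0$. Suppose that $d\ge0$ satisfies $|d_i-d_j|\le\rho'_{ij}\le\kappa(d_i+d_j)+2\theta$ for all $i,j$. If a random set $X$ has $\E\,d'[X]\le b\,V_{d'}(y)$ for all $\rho'$-users $d'$, then $\E\,d[X]\le b\kappa V_d(y)+b\theta$.
\end{lemma}

\begin{proof}
By Lemma \ref{extend}, $d'_j:=\min_i(\kappa d_i+\theta+\rho'_{ij})$ defines a $\rho'$-user. It satisfies $d_j\le d'_j\le\kappa d_j+\theta$. Hence $d[X]\le d'[X]$ and $V_{d'}(y)\le\kappa V_d(y)+\theta$.
\end{proof}

\paragraph{Part (a).}
Use the parameters of Theorem \ref{main}, with roundings built from $\rho^t$. Every edge length is at least the true distance, so $\rho^t\ge\rho$. Let
$$\theta_t:=\tfrac12\max_{i,j}\,(\rho^t_{ij}-d^t_i-d^t_j)_+.$$
Lemma \ref{distort} with $\kappa=1$ gives $\omega_t\le3\theta_t$. The sum $\sum_{i<j}\rho^t_{ij}$ starts below $N^2D$, stays non-negative, and falls by at least $2\theta_t$ after trial $t$. So $\sum_t\omega_t\le2N^2D$, and Theorem \ref{master} gives the result.

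\paragraph{Part (b).}
Let $\Z$ be built from $\rho^t$, and let $\R$ be $\Z$ augmented as in Theorem \ref{augment} with $s=1.06$. Take $\beta:=2.06$ and $\delta:=1/1000$, so that $(\beta+\delta)/(1-16\delta)<2.1$. The opening probabilities of $\R$ are at most $\beta y_i$.

From the viewpoint of Algorithm \ref{alg1}, a survey is a trial on which all costs are zero. Such a trial has no defect and leaves $x$ unchanged. The surveys really cost at most $\Lambda T^{2/3}$ in expectation. It remains to bound the defects of the other trials.

Let $n^t_{ij}(r)$ be the number of trials $t'<t$ on which Nature's vector has $\max\{d^{t'}_i,d^{t'}_j\}\le r$. We have
$$\I(\max\{d_i,d_j\}\le r)=\I(d_i\le r)+\I(d_j\le r)-\I(\min\{d_i,d_j\}\le r).$$
So $\hat n_{ii}(r)+\hat n_{jj}(r)-\hat n_{ij}(r)-n^t_{ij}(r)$ is a martingale in $t$. Its increments and their conditional variances are $\bigO(N^2T^{1/3})$. By Freedman's inequality and a union bound, with probability at least $1-1/T$ it has magnitude at most $\Theta$ for all $t$, all $i<j$ and all $r\in\mathcal G$. Failure of this event contributes at most $D$ to $\E\sum_t\omega_t$, so assume that it holds.

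If the test for $(i,j,r)$ passes then $n^t_{ij}(r)>0$, so $\rho_{ij}\le2r$. Hence $\rho^t\ge\rho$.

Let $r^t_{ij}$ be the least radius in $\mathcal G$ that is at least $\max\{d^t_i,d^t_j\}$. Call trial $t$ \emph{new} if $n^t_{ij}(r^t_{ij})\le2\Theta$ for some $i<j$. That count then increases, so at most $N^2|\mathcal G|(2\Theta+1)$ trials are new. Each has defect at most $D$. On any other trial the test passes at $r^t_{ij}$ for all $i<j$, and so
$$\rho^t_{ij}\le2r^t_{ij}\le2.02\,(d^t_i+d^t_j)+2.02\,D/T.$$
Lemma \ref{distort} then gives $\E\,d^t[\Z(y)]\le4.04\,V_{d^t}(y)+3D/T$. Since $1+3.04e^{-1.06}<2.06$, Theorem \ref{augment} shows that $\omega_t\le3D/T$. Thus
$$\E\sum_t\omega_t=\bigO\big(N^4DT^{2/3}\ln^2(NT)\big),$$
and Theorem \ref{master} completes the proof. \hfill$\blacksquare$

\section{The Failure of Efficient Algorithms Below the Threshold}\label{fail}

Guha and Khuller \cite{GK} turn any approximation of metric facility location with a constant ratio below $\alpha_*$ into an approximation of Set Cover on $n$ elements with ratio $(1-\Omega(1))\ln n$. The latter task is NP-hard \cite{DS}. A standard online-to-batch argument transfers this to our game; compare \cite[Lemma 7.1]{DM}.

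\begin{theorem}\label{hard}
Let $1\le\alpha<\alpha_*$ and $\kappa>0$ be constants. Suppose that a Learner who knows $\rho$, and sees $c^t$ and $d^t$ after each trial, achieves ratio $\alpha$ with additive term $\mathrm{poly}(N)(C+D)T^{1-\kappa}$. Suppose also that its expected running time is polynomial in $T$ and the input length. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Take an offline metric instance with $n$ users and divide its objective by $n$. The objective is then $c(X)$ plus the average connection cost. Let $\mathrm{OPT}$ be its minimum. Compute a solution of cost $U\le3\,\mathrm{OPT}$ \cite{JV}. We may assume that $U>0$.

Delete the sites with $c_i>C:=U$, and cap all distances at $D:=2nU$. The result is still a metric instance. Any set with new cost below $2U$ has the same cost as before, so the optimum is unchanged. If only one site remains, it is optimal.

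Otherwise simulate the game with $c^t:=c$ and independent uniformly random users. Since $X^t$ is independent of the user on trial $t$, its expected loss equals its expected offline cost. So a uniformly random one of $X^1,\ldots,X^T$ has expected cost at most
$$\alpha\,\mathrm{OPT}+\mathrm{poly}(N)\,(6n+3)\,T^{-\kappa}\,\mathrm{OPT}.$$
Choose constants $\alpha<\alpha'<\alpha''<\alpha_*$. For a polynomially large $T$ the bound is at most $\alpha'\,\mathrm{OPT}$. By Markov's inequality and repetition, we find a set of cost at most $\alpha''\,\mathrm{OPT}<2U$ in polynomial time, with exponentially small failure probability. This is a randomised $\alpha''$-approximation for the original instance.
\end{proof}

\end{document}
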